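# SHARP MEMORY CONDITIONS FOR THE INEXACT NONMONOTONE PROJECTED GRADIENT METHOD IN CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang and Yao proved that the inexact projected gradient method with an average-type nonmonotone line search converges to a weak Pareto optimal point of a smooth convex multiobjective problem. They assumed that some feasible point dominates all reference values, that the directions are scalarization compatible, and that the averaging parameters stay away from one, so that the memory $Q_k$ of the line search is bounded. We keep the first assumption and relax the other two. For Lipschitz gradients and scalarization compatible directions, the iterates converge whenever $Q_k=O(\sqrt{k/\log k})$. With neither Lipschitz gradients nor scalarization compatibility, they converge, with finite length, whenever the stepsize-weighted means of $Q_k$ are bounded. For every positive error tolerance, both conditions are necessary for convergence on all convex problems with Lipschitz gradients: the first among nondecreasing memory sequences, the second among all memory sequences.

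**Keywords.** Gradient method; Multiobjective optimization; Nonmonotone line search; Pareto optimality; Unbounded memory.

## 1. Introduction

We study the problem
$$\min_{x\in C}F(x), \tag{1.1}$$
where $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and the components of $F=(f_1,\dots,f_m)^\top$ are convex on $C$ and continuously differentiable near $C$.

Gradient methods for such problems go back to Fliege and Svaiter [8] and, with constraints, to Graña Drummond and Iusem [11]. Graña Drummond and Svaiter [12] and Fukuda and Graña Drummond [10] proved convergence of the whole sequence when the direction subproblem is solved with a relative error $\sigma$. They required the directions to be scalarization compatible (s-compatible), that is, to be exact projected gradient directions for some weighted sum of the objectives. Quasiconvex objectives were treated in [1], and an inexact proximal method was recently given in [6]. All these methods are monotone or use summable error tolerances.

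Zhang and Hager [18] replaced the current function value in the Armijo test by an average $C_k$ of past values. The newest value has weight $1/Q_k$, where $Q_0=1$, $Q_{k+1}=\eta_kQ_k+1$ and $\eta_k\in[0,1]$. We call $Q_k$ the *memory*. Multiobjective versions were studied in [7, 16, 19]. The work closest to ours is that of Zhao, Zhang and Yao [20], who combined inexact directions with a variant of this rule from [13]. By [20, Theorem 5.1], the iterates converge to a weak Pareto optimal point if some $x\in C$ satisfies $F(x)\preceq C_k$ for all $k$, the directions are s-compatible, and $\eta_k\le\eta_{\max}<1$.

The last assumption bounds the memory and makes the gaps $C_k-F(x_k)$ summable, which is the basis of the proof in [20]. Bounded memory is also assumed in the scalar Kurdyka–Łojasiewicz analysis of Kanzow and Lehmann [14]. Pinheiro and Grapiglia [17] allow nonsummable gaps in a nonconvex setting and obtain stationarity along a subsequence. To our knowledge, it has not been determined how much memory is compatible with convergence of the iterates for (1.1).

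Keeping the first assumption of [20], which is necessary for convergence, we prove the following.

1. For Lipschitz gradients and s-compatible directions, the iterates converge if $Q_k=O(\sqrt{k/\log k})$ (Theorem 4.1).
2. For arbitrary $\sigma$-approximate directions and without a Lipschitz condition, the iterates converge with finite length if the stepsize-weighted means of $Q_k$ are bounded (Theorem 5.1). This contains [20, Theorem 5.1]. For Lipschitz gradients the condition reads $\sum_{j\le k}Q_j=O(k)$.
3. Let $\sigma>0$. Every memory sequence violating $\sum_{j\le k}Q_j=O(k)$ admits a bounded divergent run on a convex problem with Lipschitz gradient (Theorem 6.1). Every nondecreasing memory sequence violating $Q_k=O(\sqrt{k/\log k})$ admits such a run with s-compatible directions, on a constrained problem with seven objectives (Theorem 6.2).

Finite length is known for bounded self-contracted curves [5, 15] and for the exact scalar proximal gradient method with suitable stepsizes [2]. Our iterates need not be self-contracted, but the potential in Lemma 2.1 is adapted from the mean width argument of Manselli and Pucci [15].

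Section 2 collects notation and two geometric lemmas, and Section 3 describes the algorithm. The convergence theorems are proved in Sections 4 and 5, and their sharpness in Section 6. Section 7 lists the remaining questions.

## 2. Notations and Preliminary Results

We write $\mathbb B$ for the closed Euclidean unit ball, $d(\cdot,S)$ and $P_S$ for the distance to and the projection onto a closed convex set $S$, and $J_F$ for the Jacobian of $F$. The symbols $\preceq$ and $\prec$ denote componentwise inequalities. We put $\mathbf 1=(1,\dots,1)^\top$, $\Lambda^m=\{\lambda\succeq0:\langle\lambda,\mathbf 1\rangle=1\}$ and $t_+=\max\{t,0\}$. The letter $B$ denotes positive constants that do not depend on the running indices and may change from line to line.

**Definition 2.1.** A point $x^*\in C$ is *weak Pareto optimal* if no $x\in C$ satisfies $F(x)\prec F(x^*)$. It is *Pareto stationary* if no $x\in C$ satisfies $J_F(x^*)(x-x^*)\prec0$.

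Since $F$ is convex, the two notions coincide.

**Proposition 2.1.** [4, Theorem 1] *Let $\emptyset\ne U\subseteq\mathbb R^n$. Suppose that for each $z\in U$ there are summable $\varepsilon_k\ge0$ with $\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\varepsilon_k$. Then $\{x_k\}$ is bounded, and it converges if one of its accumulation points lies in $U$.*

The next two lemmas are needed only in Section 5.

**Lemma 2.1.** *For each integer $n\ge0$ and each $\varepsilon>0$ there is $\Gamma=\Gamma(n,\varepsilon)\ge1$ with the following property. Let $y_1,\dots,y_N\in\mathbb R^n$ and $b_1,\dots,b_N\in\mathbb R$, and let $a_1,\dots,a_N$ be affine functions with gradients $u_j\in\mathbb B$. Suppose that, for every $k$,*
$$b_k\le a_k(y_k)\qquad\text{and}\qquad a_j(y_k)\le b_k\quad(j<k). \tag{2.1}$$
*Then*
$$\sum_{k=1}^N\big(a_k(y_k)-b_k\big)\le\varepsilon\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|+\Gamma\max_{j,k}\big(a_j(y_k)-b_k\big). \tag{2.2}$$

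*Proof.* Denote the two sums and the maximum in (2.2) by $P$, $\ell$ and $G$. For an interval $I$ of indices, let $P(I)$, $\ell(I)$ and $G(I)$ be the same nonnegative quantities formed with the indices in $I$ only. We use induction on $n$. If $n=0$, the $a_k$ are constants with $a_{k-1}\le b_k$, so $P\le a_N-b_1\le G$.

Let $n\ge1$, $\Gamma'=\Gamma(n-1,\varepsilon/4)$ and $\omega=\varepsilon/(8\Gamma')$. Call $I$ *flat* if there are a unit vector $e$ and a number $c$ such that $|\langle u_j,e\rangle-c|\le\omega$ for all $j\in I$. In that case write $y_k=y_k'+t_ke$ with $y'_k\perp e$, put $\ell_k=\sum_{j<k}\|y_{j+1}-y_j\|$, and define on $e^\perp$
$$\tilde a_j(y')=a_j(y'+t_je)-ct_j+\omega\ell_j,\qquad \tilde b_k=b_k-ct_k+\omega\ell_k.$$
Then
$$\tilde a_j(y_k')-\tilde b_k=a_j(y_k)-b_k+(\langle u_j,e\rangle-c)(t_j-t_k)+\omega(\ell_j-\ell_k).$$
For $j,k\in I$, the sum of the last two terms is nonpositive if $j<k$, zero if $j=k$, and always at most $2\omega\ell(I)$. The induction hypothesis gives
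$$P(I)\le\tfrac\varepsilon2\ell(I)+\Gamma'G(I)\qquad\text{for flat }I. \tag{2.3}$$

Starting from the left, split $\{1,\dots,N\}$ into shortest nonflat intervals, followed by one flat, possibly empty, interval. Call one of the nonflat intervals *heavy* if $P(I)>\varepsilon\ell(I)$. The intervals that are not heavy contribute at most $\varepsilon\ell+\Gamma'G$ to $P$.

Let $I=[s,t]$ be heavy. Since $I\setminus\{t\}$ is flat, $P(I)\le\frac\varepsilon2\ell(I)+(\Gamma'+1)G(I)$. Hence
$$\varepsilon\ell(I)<P(I)\le2(\Gamma'+1)G(I). \tag{2.4}$$
For $j,k\in I$ we have
$$b_k\le a_k(y_j)+\ell(I)\le b_j+G(I)+\ell(I)\le a_j(y_k)+G(I)+2\ell(I).$$
Thus $a_j(y_k)-b_k\ge-MG(I)$, where $M=1+4(\Gamma'+1)/\varepsilon$.

For $0\le r\le N$, consider the convex function
$$\Phi_r(u)=\max_{1\le k\le N}\Big(\langle u,y_k\rangle-\max\{b_k,a_1(y_k),\dots,a_r(y_k)\}\Big).$$
It is nonincreasing in $r$, and $\Phi_0-\Phi_N\le G$. Choose $j^*,k^*\in I$ with $a_{j^*}(y_{k^*})-b_{k^*}=G(I)$. By (2.1), the concave function $H(u)=\langle u,y_{k^*}\rangle-b_{k^*}-\Phi_t(u)$ satisfies $H\le\Phi_{s-1}-\Phi_t$. For $j\in I$ we have $\Phi_t(u_j)\le-a_j(0)$, so $H(u_j)\ge a_j(y_{k^*})-b_{k^*}$. Therefore $H(u_{j^*})\ge G(I)$, and $H\ge-MG(I)$ on $U=\operatorname{conv}\{u_j:j\in I\}$. With $\mu=1/(2+2M)$, concavity gives $H\ge G(I)/2$ on $(1-\mu)u_{j^*}+\mu U\subseteq\mathbb B$.

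Since $I$ is not flat, we can select $n+1$ of its gradients, each after the first at distance more than $\omega$ from the affine hull of the preceding ones. So $\operatorname{vol}U\ge\omega^n/n!$, and
$$\int_{\mathbb B}(\Phi_{s-1}-\Phi_t)\ge\frac{(\mu\omega)^n}{2\,n!}G(I).$$
The sum of the left sides over all heavy intervals is at most $G\operatorname{vol}\mathbb B$. Together with (2.4), this proves (2.2). □

**Lemma 2.2.** *Let $S_1\supseteq S_2\supseteq\cdots$ be closed convex subsets of $\mathbb R^n$ with a common point, and let $y_k\in S_k$. For each $\varepsilon>0$ there is $B_\varepsilon$ such that, for all $N$,*
$$\sum_{k=1}^Nd(y_k,S_{k+1})\le\varepsilon\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|+B_\varepsilon.$$

*Proof.* We may assume that $0$ is a common point. Let $a_k$ be an affine minorant of $d(\cdot,S_{k+1})$ that is exact at $y_k$, and let $b_k=0$. The gradients lie in $\mathbb B$, and (2.1) holds. Put $\ell_k=1+\|y_1\|+\sum_{j<k}\|y_{j+1}-y_j\|$, so that $a_j(y_k)\le\|y_k\|\le\ell_k$. If $\{\ell_k\}$ is bounded, Lemma 2.1 gives the result.

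Otherwise, for $j\ge0$, let $k_j$ be the first index with $\ell_{k_j}\ge2^j$, and put $d_j=d(\cdot,2^{-j}S_{k_j})$. These functions are $1$-Lipschitz, nondecreasing in $j$ and bounded by $\|\cdot\|$. So they converge uniformly on $2\mathbb B$, and $\omega_j:=\max_{2\mathbb B}(d_{j+1}-d_j)\to0$. For $i,k\in[k_j,k_{j+1})$ we have $2^{-j}y_k\in2\mathbb B$ and $d_j(2^{-j}y_k)=0$, whence
$$a_i(y_k)\le d(y_k,S_{k_{j+1}})\le2^jd_{j+1}(2^{-j}y_k)\le2^j\omega_j.$$
By Lemma 2.1, this block of indices contributes at most $(\varepsilon+\Gamma\omega_j)2^j$ to the sum. Indices $k\le N$ lie in blocks with $2^j\le\ell_N$, so the sum is at most $4\varepsilon\ell_N$ plus a constant. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □

## 3. The Algorithm and Properties

For $\beta>0$ and $x\in C$, let
$$\varphi_x(v)=\beta\max_i\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2,\qquad\theta(x)=\min_{v\in C-x}\varphi_x(v).$$
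The function $\theta$ is nonpositive and continuous on $C$, and it vanishes exactly at the Pareto stationary points; see [11, Proposition 3] and [9, Proposition 3.4].

**Definition 3.1.** [10, 12] A vector $v\in C-x$ is a *$\sigma$-approximate direction* at $x$ if $\varphi_x(v)\le(1-\sigma)\theta(x)$. It is *s-compatible* if $v=P_{C-x}(-\beta J_F(x)^\top\lambda)$ for some $\lambda\in\Lambda^m$.

**Algorithm 3.1**

**Step 1** Fix $\beta>0$, $\sigma\in[0,1)$, $0<\delta_{\min}\le\delta_{\max}<1$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2** If $\theta(x_k)=0$, stop. Otherwise take a $\sigma$-approximate direction $v_k$ at $x_k$.

**Step 3** Take $\gamma_k\in[\delta_{\min},\delta_{\max}]$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$F(x_k+\alpha v_k)\preceq C_k+\gamma_k\alpha J_F(x_k)v_k. \tag{3.1}$$

**Step 4** Take $\eta_k\in[0,1]$ and put
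$$x_{k+1}=x_k+\alpha_kv_k,\qquad Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=C_k-\frac{C_k-F(x_{k+1})}{Q_{k+1}}. \tag{3.2}$$
Increase $k$ by one and return to Step 2.

The method of [20] is the special case in which $\eta_k\le\eta_{\max}<1$ and $\gamma_k=Q_{k+1}\delta_k$, with $\delta_k\in[\delta_{\min},\delta_{\max}/Q_{k+1}]$; see [20, (3.9)]. By a *memory sequence* we mean any sequence that Step 4 can produce, that is, one with $Q_0=1$ and $1\le Q_{k+1}\le Q_k+1$.

We consider only infinite runs, since a finite run ends at a weak Pareto optimal point. Replacing $(F,\beta)$ by $(\beta F,1)$ does not change the iterates, so we take $\beta=1$ from now on. We use the following assumptions from [20].

**(A1)** $T:=\{x\in C:F(x)\preceq C_k\text{ for all }k\}\neq\emptyset$.

**(A2)** Every $\nabla f_i$ is Lipschitz continuous on $C$ with a constant $L>0$.

Put $w_k=-\max_i\langle\nabla f_i(x_k),v_k\rangle$ and $\Delta_k=C_k-C_{k+1}$. Components of $C_k$ and $\Delta_k$ carry superscripts. By Step 2,
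$$w_k\ge\tfrac12\|v_k\|^2+(1-\sigma)|\theta(x_k)|>0. \tag{3.3}$$
The following properties are standard (cf. [18, 20]). We check that they need no restriction on the memory.

**Proposition 3.1.** (i) *The algorithm is well defined, $F(x_k)\preceq C_k$, and*
$$Q_{k+1}\Delta_k\succeq\delta_{\min}\alpha_kw_k\mathbf 1,\qquad C_{k+1}-F(x_{k+1})=(Q_{k+1}-1)\Delta_k. \tag{3.4}$$
*Every accumulation point of $\{x_k\}$ lies in $T$.*

(ii) *Under* (A2), *$\alpha_k\ge\alpha_{\min}:=\min\{1,(1-\delta_{\max})/(2L)\}$.*

(iii) *If $\{x_k\}$ converges, its limit is weak Pareto optimal.*

*Proof.* (i) If $F(x_k)\preceq C_k$, then (3.1) holds for small $\alpha$, because $J_F(x_k)v_k\prec0$ and $\gamma_k<1$. Then (3.1) and (3.2) give (3.4), so $F(x_{k+1})\preceq C_{k+1}\preceq C_k$. By induction, $F(x_j)\preceq C_k$ for all $j\ge k$, which also proves the last assertion.

(ii) By (A2) and (3.3), for $\alpha\in(0,1]$,
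$$f_i(x_k+\alpha v_k)-f_i(x_k)\le\alpha\langle\nabla f_i(x_k),v_k\rangle+\tfrac L2\alpha^2\|v_k\|^2\le\alpha(1-L\alpha)\langle\nabla f_i(x_k),v_k\rangle. \tag{3.5}$$
Hence (3.1) holds whenever $\alpha\le(1-\delta_{\max})/L$.

(iii) Suppose that $x_k\to x^*$ and $\theta(x^*)<0$. By (3.3), $w_k\ge c$ for some $c>0$. Since $\frac12\|v_k\|^2\le w_k\le\|\nabla f_1(x_k)\|\|v_k\|$, the norms $\|v_k\|$ are bounded and bounded away from zero. As $J_F$ is uniformly continuous on compact subsets of $C$, there is $\bar\alpha\in(0,1]$ such that
$$F(x_k+\alpha v_k)\preceq F(x_k)+\alpha J_F(x_k)v_k+\alpha(1-\delta_{\max})c\mathbf 1$$
for all $k$ and all $\alpha\le\bar\alpha$. Thus $\alpha_k\ge\bar\alpha/2$, which contradicts $\alpha_kv_k\to0$. □

By (i), (A1) is necessary for convergence and holds automatically if $C$ is compact. Under (A1), $C_k$ decreases to a finite limit $C_\infty$.

The next lemma replaces the summability of $C_k-F(x_k)$ by a bound on how often this gap is large.

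**Lemma 3.1.** *Let $1\le s\le t$ and $a\prec C_t$. Call $k\in[s,t]$ regular with respect to $a$ if $F(x_k)-a\succeq\frac12(C_k-a)$, and irregular otherwise. Then*
$$\sum_{k\ \mathrm{irregular}}\frac1{Q_k}\le3\sum_{i=1}^m\log\frac{C_{s-1}^i-a_i}{C_t^i-a_i}.$$

*Proof.* If $k$ is irregular, (3.4) gives an index $i$ with $Q_k\Delta^i_{k-1}>\frac12(C_k^i-a_i)$. For this $i$,
$$\log\frac{C^i_{k-1}-a_i}{C^i_k-a_i}\ge\log\Big(1+\frac1{2Q_k}\Big)\ge\frac1{3Q_k}.$$
The left side is nonnegative for all $i$ and all $k\in[s,t]$. Summing over $i$ and $k$ proves the lemma. □

## 4. Convergence Analysis: The s-Compatible Case

In this section the memory is subject to the following condition.

**(M1)** $Q_k=O\big(\sqrt{k/\log k}\big)$.

For instance, $Q_k=(k+1)^p$ is allowed for $0\le p<\frac12$. Let $v_k=P_{C-x_k}(-J_F(x_k)^\top\lambda^k)$ with $\lambda^k\in\Lambda^m$, and define
$$\pi_k=-\sum_i\langle\nabla f_i(x_k),v_k\rangle,\qquad\psi_k(y)=\langle v_k,y-x_k\rangle-\|v_k\|^2+\pi_k.$$
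We begin with a form of the usual projection estimate (cf. [20, Lemma 5.1]).

**Lemma 4.1.** *If $v_k$ is s-compatible, then for all $y\in C$,*
$$\psi_k(y)\ge\langle\lambda^k,F(x_k)-F(y)\rangle, \tag{4.1}$$
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\alpha_k\psi_k(y)+2\alpha_k\pi_k. \tag{4.2}$$

*Proof.* The projection satisfies $\langle J_F(x_k)^\top\lambda^k+v_k,\,y-x_k-v_k\rangle\ge0$. Together with convexity and $\langle\lambda^k,J_F(x_k)v_k\rangle\ge-\pi_k$, this gives (4.1). Inequality (4.2) follows by expanding the square and using $\alpha_k\le1$. □

**Theorem 4.1.** *Let $F$ be convex, let* (A1), (A2) *and* (M1) *hold, and let every $v_k$ be s-compatible. Then $\{x_k\}$ converges to a weak Pareto optimal point of* (1.1), *and*
$$\min_{j\le k}\|v_j\|=o\Big(\frac1k\max_{j\le k}\sqrt{Q_j}\Big).$$

*Proof.* For $l\ge1$, put $W_l=[2^l,2^{l+1})$ and
$$R_l=\sqrt{2^l/l},\qquad r_l=\min_i\big(C^i_{2^l}-C^i_\infty\big),\qquad X_l=2^lr_l+2^{-l},\qquad D_l=2^{-l}R_lX_l.$$
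Then $4^{-l}\le D_l\le2^{-l/2}X_l$ and $R_lD_l=X_l/l$. By (M1), $Q_k\le BR_l$ for $k\le2^{l+2}$. Our aim is to show that $\sum_lX_l<\infty$.

*Step 1: estimates on one block.* By (3.3), (3.4) and Proposition 3.1(ii),
$$\sum_{k\in W_l\cup W_{l+1}}\|v_k\|^2\le BR_lr_l\le BD_l. \tag{4.3}$$
Let $Z_l=\sum_i\log(C^i_{2^l-1}-C^i_\infty+4^{-l})$ and $\xi_l=Z_l-Z_{l+1}\ge0$. Then
$$\sum_{j\le l}\xi_j=Z_1-Z_{l+1}\le Bl. \tag{4.4}$$
Apply Lemma 3.1 on $W_l$ with $a=C_\infty-4^{-l}\mathbf 1$. It shows that $W_l$ contains at most $BR_l\xi_l\le B\sqrt{l2^l}$ irregular indices. Hence there is $l_0$ such that, for $l\ge l_0$, at least half of the indices in $W_l$ are regular. These satisfy
$$F(x_k)-C_\infty\succeq\big(\tfrac12r_{l+1}-4^{-l}\big)\mathbf 1. \tag{4.5}$$

By (3.5), $F(x_{k+1})\preceq F(x_k)+\frac L2\|v_k\|^2\mathbf 1$. Compare an arbitrary index $k\in[2^l,2^{l+1}]$ with a regular index of $W_{l+1}$. By (4.3) and (4.5), there is a fixed constant $B_0$ such that
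$$F(x_k)-C_\infty\succeq-B_0D_l\mathbf 1\qquad(2^l\le k\le2^{l+1},\ l\ge l_0). \tag{4.6}$$
Summing the first inequality of (3.5) over $i$ and $k$, and using (4.3) and (4.6), we also obtain, for $N\ge l_0$,
$$\sum_{k<2^{N+1}}\alpha_k\pi_k\le B+B\sum_{l=l_0}^ND_l. \tag{4.7}$$

*Step 2: a polynomial bound on $X_l$.* Fix $z\in T$, and for $l\ge l_0$ put
$$\nu_l=D_l^{-1}\max_{k\in W_l}(-\psi_k(z))_+.$$
By (4.1), $\psi_k(z)\ge\langle\lambda^k,F(x_k)-C_\infty\rangle$. So $\nu_l\le B_0$ by (4.6). Using (4.5) for the regular indices and the definition of $\nu_l$ for the others, we get
$$\sum_{k\in W_l}\alpha_k\psi_k(z)\ge\alpha_{\min}2^{l-2}r_{l+1}-2^{-l}-B\frac{\nu_l\xi_l}{l}X_l.$$
We sum (4.2) over $W_{l_0},\dots,W_N$ and insert this estimate and (4.7). The result is
$$\sum_{l=l_0}^{N+1}X_l\le B+B\sum_{l=l_0}^Nc_lX_l,\qquad c_l:=\frac{\nu_l\xi_l}{l}+2^{-l/2}. \tag{4.8}$$
Let $U_N$ be the right side of this inequality. Then $X_{N+1}\le U_N$, and so $U_{N+1}\le(1+Bc_{N+1})U_N$. By (4.4) and summation by parts, $\sum_{l=l_0}^Nc_l\le B(1+\log N)$. It follows that $X_l\le Bl^B$, and therefore $\sum_lD_l<\infty$. By (4.3) and (4.7),
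$$v_k\to0\qquad\text{and}\qquad\sum_k\alpha_k\pi_k<\infty. \tag{4.9}$$

*Step 3: $\nu_l\to0$.* Otherwise there are $c>0$ and a subsequence of indices $k\in W_{l(k)}$ along which $\psi_k(z)\le-cD_{l(k)}$ and $\lambda^k\to\lambda\in\Lambda^m$. For each fixed $y\in C$, (4.1) and (4.6) give, along this subsequence,
$$\langle\lambda^k,C_\infty-F(y)\rangle\le\psi_k(y)+B_0D_{l(k)}\le\|v_k\|\|y-z\|+B_0D_{l(k)}\to0.$$
Thus $\langle\lambda,F(y)-C_\infty\rangle\ge0$ for every $y\in C$, and in particular for $y=x_k$.

Choose $\kappa\in(0,1)$ with $\kappa B_0<c$. For large $k$ in the subsequence, the vector $\lambda^k-(1-\kappa)\lambda$ is nonnegative and its components sum to $\kappa$. Hence
$$\psi_k(z)\ge\langle\lambda^k-(1-\kappa)\lambda,\,F(x_k)-C_\infty\rangle\ge-\kappa B_0D_{l(k)}>-cD_{l(k)},$$
a contradiction.

*Step 4: conclusion.* By Step 3 and (4.4), $c_l\to0$. So (4.8) implies $\sum_lX_l<\infty$. By (4.4)–(4.6) and the count of irregular indices, every $z\in T$ satisfies
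$$\sum_{k\in W_l}(-\psi_k(z))_+\le2^{-l}+BX_l\qquad(l\ge l_0).$$
In view of (4.2) and (4.9), Proposition 2.1 applies with $U=T$. Together with Proposition 3.1, it gives convergence to a weak Pareto optimal point.

Finally, if $2^{l+1}\le k<2^{l+2}$, then (3.3) and (3.4) give
$$\min_{j\in W_l}\|v_j\|^2\le B4^{-l}X_l\max_{j\le k}Q_j.$$
Since $X_l\to0$, the rate follows. □

**Remark 4.1.** A single objective tolerates much more memory. Let $m=1$, let $F$ attain its minimum $F^*$ on $C$, let (A2) hold, and let the directions be s-compatible, hence exact. Then $\pi_k=w_k$. Lemma 4.1 at a minimizer and (3.4) give
$$\sum_{k\le N}(k+1)\Delta_k\le\sum_{k\le N}(C_k-F^*)\le B+B\sum_{k\le N}Q_{k+1}\Delta_k.$$
If $Q_k=o(k)$, all three sums are therefore bounded. Then $\sum_k\alpha_k\pi_k<\infty$ and $F(x_k)\to F^*$, so $\{x_k\}$ converges by Proposition 2.1.

## 5. Convergence Analysis: The General Case

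We now drop both s-compatibility and (A2), and impose the following condition.

**(M2)** There is $A$ such that $\sum_{j\le k}\alpha_jQ_j\le A\sum_{j\le k}\alpha_j$ for all $k$.

Every bounded memory satisfies (M2). Under (A2), Proposition 3.1(ii) shows that (M2) is equivalent to $\sum_{j\le k}Q_j=O(k)$.

**Theorem 5.1.** *Let $F$ be convex, and let* (A1) *and* (M2) *hold. Then, for arbitrary $\sigma$-approximate directions,*
$$\sum_k\|x_{k+1}-x_k\|<\infty,$$
*and $\{x_k\}$ converges to a weak Pareto optimal point of* (1.1). *If* (A2) *also holds, then $\min_{j\le k}\|v_j\|=o(1/k)$.*

*Proof.* By (3.3) and Proposition 3.1, all assertions follow once we show that $\sum_k\alpha_k\sqrt{w_k}<\infty$. Since $Q_{k+1}\le2Q_k$, (3.4) and the Cauchy–Schwarz inequality give
$$\Big(\sum_{k=s}^{t-1}\alpha_k\sqrt{w_k}\Big)^2\le\frac2{\delta_{\min}}\Big(\sum_{k=s}^{t-1}\alpha_kQ_k\Big)\min_i(C_s^i-C_t^i). \tag{5.1}$$
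With (M2) and (A1), this settles the case $\sum_k\alpha_k<\infty$.

Let $\sum_k\alpha_k=\infty$. For $l\ge1$, let $k_l$ be the first index with $\sum_{j<k_l}\alpha_j\ge2^l$, and put
$$W_l=[k_l,k_{l+1}),\qquad Y_l=\sum_{k\in W_l}\alpha_k\sqrt{w_k},\qquad S_l=\{y\in C:F(y)\preceq C_{k_l}\}.$$
The sets $S_l$ are closed, convex and nested, and they contain $T$. We have $\sum_{W_l}\alpha_k\ge2^{l-1}$ and $\sum_{W_l}\alpha_kQ_k\le3A2^l$.

Apply Lemma 3.1 on $W_l$ with $a=C_{k_{l+2}}-8^{-l}\mathbf 1$. The irregular indices satisfy $\sum1/Q_k\le Bl$. By the Cauchy–Schwarz inequality, their stepsizes sum to at most $B\sqrt{l2^l}$. So, for large $l$, the stepsizes of the regular indices sum to at least $2^{l-2}$, and some regular $k\in W_l$ has $\sqrt{w_k}\le2^{2-l}Y_l$. For this $k$, put
$$y_l=x_k\in S_l,\qquad \rho=\sqrt{|\theta(y_l)|},\qquad y=P_{S_{l+2}}(y_l),\qquad p_l=\|y-y_l\|.$$
By (3.3), $0<\rho\le B2^{-l}Y_l$.

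We estimate $\min_i(f_i(y_l)-f_i(y))$ from both sides. Since $F(y)\preceq a+8^{-l}\mathbf 1$, regularity and (5.1) give
$$\min_i\big(f_i(y_l)-f_i(y)\big)\ge\tfrac12\min_i\big(C^i_{k_{l+1}}-C^i_{k_{l+2}}\big)-8^{-l}\ge\frac{Y_{l+1}^2}{B2^l}-8^{-l}.$$
On the other hand, let $t=\rho/(\rho+p_l)\in(0,1]$. Convexity and the inequality $\varphi_{y_l}(t(y-y_l))\ge-\rho^2$ give
$$\min_i\big(f_i(y_l)-f_i(y)\big)\le-\max_i\langle\nabla f_i(y_l),y-y_l\rangle\le\frac{\rho^2}t+\frac t2p_l^2\le\rho^2+2\rho p_l.$$
Therefore $Y_{l+1}^2\le B(Y_lp_l+2^{-l}Y_l^2+4^{-l})$. Taking square roots and using $\sqrt{BY_lp_l}\le\frac14Y_l+Bp_l$, we find $l_0$ such that
$$Y_{l+1}\le\tfrac12Y_l+Bp_l+B2^{-l}\qquad(l\ge l_0).$$
Hence, with a fixed constant $B_1$,
$$\sum_{l=l_0}^NY_l\le B_1+B_1\sum_{l=l_0}^Np_l. \tag{5.2}$$

Apply Lemma 2.2 separately to the even and the odd values of $l$. By (3.3), each of the two polygonal lines through the points $y_l$, $l_0\le l\le N$, has length at most $\sqrt2\sum_{l=l_0}^NY_l$. Thus, for every $\varepsilon>0$,
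$$\sum_{l=l_0}^Np_l\le2\sqrt2\,\varepsilon\sum_{l=l_0}^NY_l+B_\varepsilon.$$
For $\varepsilon=1/(6B_1)$, this and (5.2) yield $\sum_lY_l<\infty$. □

## 6. Sharpness of the Memory Conditions

Fix $\sigma\in(0,1)$, the parameters $\delta_{\min},\delta_{\max}$ and a memory sequence $\{Q_k\}$. Put
$$\varepsilon=\min\Big\{\frac1{20},\ \frac{1-\delta_{\max}}2,\ \sqrt{\sigma/8}\Big\}.$$
As in other counterexamples in convex optimization (see, e.g., [3]), we prescribe the iterates and fit the problem to them.

Given points $x_k$, put $v_k=x_{k+1}-x_k$. For a differentiable real function $h$, let $C_k(h)$ be the averages obtained from (3.2) with $h$ in place of $F$ and $C_0(h)=h(x_0)$. Define
$$e_k(h)=C_k(h)-h(x_k),\qquad M_k(h)=C_k(h)-h(x_{k+1})+\delta_{\max}\langle\nabla h(x_k),v_k\rangle.$$
These quantities are linear in $h$, and
$$e_0(h)=0,\qquad e_{k+1}(h)=\big(1-Q_{k+1}^{-1}\big)\big(e_k(h)+h(x_k)-h(x_{k+1})\big). \tag{6.1}$$

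**Lemma 6.1.** *Let the objectives be $f+h$, $h\in\mathcal H$, where $\mathcal H$ is a finite family containing $0$. Suppose that $x_k\in C$, $\nabla f(x_k)\ne0$ and, for all $k$ and all $h\in\mathcal H$,*
$$\tfrac12\|v_k+\nabla f(x_k)\|^2+\langle\nabla h(x_k),v_k\rangle\le\tfrac\sigma2\|\nabla f(x_k)\|^2,\qquad M_k(f+h)\ge0. \tag{6.2}$$
*Then $\{x_k\}$ is a run of Algorithm 3.1 with $\alpha_k=1$, for every choice of the $\gamma_k$.*

*Proof.* Since $0\in\mathcal H$, we have $\theta(x_k)\ge-\frac12\|\nabla f(x_k)\|^2$. The first inequality gives $\varphi_{x_k}(v_k)\le-\frac{1-\sigma}2\|\nabla f(x_k)\|^2<0$. So $\theta(x_k)<0$, the direction $v_k$ is $\sigma$-approximate, and $J_F(x_k)v_k\prec0$. The second inequality then implies (3.1) for $\alpha=1$. □

The next lemma shows that the memory can sustain an oscillation of prescribed amplitude. We write $(s,y)$ for points of $\mathbb R^2$.

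**Lemma 6.2.** *Let $g_k,\kappa_k>0$ and $q_k$ satisfy*
$$\frac{g_{k+1}}{g_k},\ \frac{\kappa_{k+1}}{\kappa_k}\in[1-\varepsilon^2,1],\qquad\kappa_0\le\varepsilon^3,\qquad 0\le q_k\le Q_k-1,\qquad|q_{k+1}-q_k|\le1,$$
*and $\sum_kg_k(1+\kappa_k^2q_k)<\infty$. Put $\rho_k=\varepsilon g_k(1+\kappa_kq_k)$. Then there are a convex function $f$ on $\mathbb R^2$ with Lipschitz gradient, minimized at $0$, and points $x_k=(s_k,y_k)$ with $s_k\downarrow0$ and $y_k=(-1)^k\rho_k$, such that:*

(i) *$\|\nabla f(x_k)\|\ge\rho_k$ and $v_k+\nabla f(x_k)=-(\zeta_k,\mu_ky_k)$, where $0\le\zeta_k\le\varepsilon\rho_k$ and $0\le\mu_k\le2\varepsilon$;*

(ii) *$M_k(f)\ge0$ and $M_k(f+y^2)\ge0$.*

*Proof.* Put $u_k=g_k(1+6\kappa_k^2q_k)$ and $s_k=\sum_{j\ge k}u_j$. Let $\phi'$ equal $0$ on $(-\infty,0]$ and $g_0$ on $[s_0,\infty)$, and let it interpolate the values $\phi'(s_k)=g_k$ linearly. Its slopes lie in $[0,\varepsilon^2]$. Define $f=\phi(s)+(1-\frac\varepsilon2)y^2$ with $\phi(0)=0$.

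The hypotheses give
$$(1-\varepsilon)\rho_k\le(1-\varepsilon^2)^3\rho_k\le\rho_{k+1}\le\rho_k+\varepsilon\kappa_kg_k\le(1+\varepsilon)\rho_k. \tag{6.3}$$
So (i) holds with $\zeta_k=6\kappa_k^2g_kq_k\le6\varepsilon^2\rho_k$ and $\mu_k=\rho_{k+1}/\rho_k-1+\varepsilon$.

For (ii), let $h=\phi(s)+\chi y^2$ with $0<\chi\le2$. We have $\phi(s_k)-\phi(s_{k+1})\ge(1-\varepsilon)g_ku_k$ and, by (6.3),
$$\rho_{k+1}^2-\rho_k^2\le\varepsilon^2g_k^2(2\kappa_k+2\kappa_k^2q_k+\kappa_k^2)\le\varepsilon^2g_ku_k.$$
Hence
$$h(x_k)-h(x_{k+1})\ge\tfrac12g_ku_k\ge\kappa_k^2g_k^2(2+3q_k).$$
We claim that $e_k(h)\ge(\kappa_kg_kq_k)^2$. This holds for $k=0$, since $q_0=0$. If it holds for $k$, then (6.1) gives
$$e_{k+1}(h)\ge\frac{q_{k+1}}{q_{k+1}+1}\,\kappa_k^2g_k^2(q_k+1)(q_k+2)\ge(\kappa_{k+1}g_{k+1}q_{k+1})^2.$$
Finally,
$$M_k(h)\ge e_k(h)+(1-\varepsilon-\delta_{\max})g_ku_k-\chi(\rho_k+\rho_{k+1})^2\ge(\kappa_kg_kq_k)^2+\varepsilon g_k^2-10\rho_k^2.$$
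The right side is nonnegative, because $10\rho_k^2\le20\varepsilon^2\big(g_k^2+(\kappa_kg_kq_k)^2\big)$ and $20\varepsilon\le1$. □

In both theorems below we choose positive integers $N_1,N_2,\dots$ and take
$$g_k=\sup_{j\ge1}\frac{2^{-j}}{N_j}(1-\varepsilon^2)^{(k-3N_j)_+}. \tag{6.4}$$
Then $g_{k+1}/g_k\in[1-\varepsilon^2,1]$ and $\sum_kg_k\le3+\varepsilon^{-2}$.

**Theorem 6.1.** *Let $\sigma>0$ and $\sup_{k\ge1}\frac1k\sum_{j\le k}Q_j=\infty$. Then there is a convex function on $C=\mathbb R^3$, with Lipschitz gradient and a minimizer, for which Algorithm 3.1 with memory $\{Q_k\}$ has a bounded run that satisfies* (A1) *and does not converge.*

*Proof.* Let $q_k=\min_{j\ge0}(Q_j-1+|j-k|)$. Then $0\le q_k\le Q_k-1\le k$ and $|q_{k+1}-q_k|\le1$.

Suppose that $Q_k\ge2i+1$ for an integer $i\ge1$. Then $k\ge2i$, and $Q_j-1\ge2i-(k-j)$ for $j\le k$. It follows that $q_{k-i}\ge i$. Counting the indices $k\le N$ for each $i$ and summing over $i$, we obtain
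$$\sum_{k\le N}q_k\ge\sum_{k\le N}\lfloor(Q_k-1)/2\rfloor.$$
So we can choose $N_j$ with $\sum_{k\le N_j}q_k\ge j2^jN_j$. With (6.4), we have $\sum_kg_kq_k=\infty$, while $g_kq_k\le kg_k\le\sum_jg_j$ is bounded.

Put $\kappa_k=(B+\sum_{j<k}g_jq_j)^{-1}$, with $B$ so large that $\kappa_0\le\varepsilon^3$ and $\kappa_{k+1}\ge(1-\varepsilon^2)\kappa_k$. Then
$$\kappa_k^2g_kq_k\le2(\kappa_k-\kappa_{k+1}),\qquad\kappa_kg_kq_k\ge\log(\kappa_k/\kappa_{k+1}).$$
Thus Lemma 6.2 applies, $\{\rho_k\}$ is bounded, and $\sum_k\rho_k=\infty$.

Add a third coordinate, on which $f$ does not depend. Move it by $\pm\varepsilon\rho_k$ at step $k$: upward until it exceeds $1$, then downward until it is negative, and so on. The resulting sequence is bounded and divergent. Moreover,
$$\tfrac12\|v_k+\nabla f(x_k)\|^2\le3\varepsilon^2\rho_k^2\le\tfrac\sigma2\|\nabla f(x_k)\|^2,$$
so Lemma 6.1 applies with $\mathcal H=\{0\}$. The minimizer $0$ lies in $T$. □

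In particular, when $\sigma>0$ and $Q_k\to\infty$, s-compatibility cannot be omitted from Theorem 4.1.

**Theorem 6.2.** *Let $\sigma>0$, and let $\{Q_k\}$ be a nondecreasing memory sequence that violates* (M1). *Then there are a compact convex set $C\subseteq\mathbb R^6$ and seven convex objectives with Lipschitz gradients for which Algorithm 3.1 with memory $\{Q_k\}$ has a run that uses s-compatible directions, satisfies* (A1) *and does not converge.*

*Proof.* The coordinates are $(s,y,t,a,b,c)$. The pair $(s,y)$ will follow Lemma 6.2. During widely separated periods, the coordinate $a$ will travel between $0$ and $1$ by sliding along a face of $C$.

*Step 1: parameters.* Put $\omega_j=8^j\varepsilon^{-4}$, $N_0=0$ and $\hat b_0=\hat t_1=1$. Given $N_j$, define
$$H_j=\omega_j\sqrt{\frac{N_j}{\log N_j}},\qquad\tau_j=\Big\lfloor\frac{H_j\log N_j}9\Big\rfloor,\qquad\hat b_j=\frac{4^j}{\varepsilon\tau_j},\qquad\hat t_{j+1}=\frac{(1-4^{1-j}\varepsilon)^{\tau_j}}{\varepsilon\tau_j}.$$
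Let $g_k$ be given by (6.4), and let $\kappa_k$ be given by the same formula with $2^{-j}/\omega_j$ in place of $2^{-j}/N_j$.

Since (M1) fails, there are arbitrarily large $N_j$ with $Q_{N_j}\ge H_j+1$. As $N_j\to\infty$, we have $\tau_j\sim\omega_j\sqrt{N_j\log N_j}/9$. We may therefore choose such $N_j>3N_{j-1}$ successively so that
$$\max\Big\{2H_j+1,\frac{H_j\log N_j}{10}\Big\}\le\tau_j\le\frac{N_j}4,\qquad\hat b_j\le\frac{\hat b_{j-1}}2,\qquad4\hat b_j\le\hat t_j^{\,2}N_j^{-1/3}. \tag{6.5}$$
We may also require that $g_k=2^{-j}/N_j$ and $\kappa_k=2^{-j}/\omega_j$ on $[N_j,3N_j]$, because the earlier terms in the two suprema decay exponentially and the later ones are smaller. By induction,
$$\hat t_{j+1}\le\frac1{\varepsilon\tau_j}\le\hat b_j\le\hat t_j\le1.$$

Let $I_j=[2N_j,2N_j+3\tau_j]$ and $q_k=\max_j\big(H_j-d(k,I_j)\big)_+$. The $j$th term is positive for at most $4\tau_j$ indices, all in $[N_j,3N_j]$. Since $\{Q_k\}$ is nondecreasing, $q_k\le Q_k-1$. Also $\omega_j^2N_j/10\le H_j\tau_j\le\omega_j^2N_j/9$, so $\sum_kg_k\kappa_k^2q_k\le\sum_j8^{-j}$. Thus Lemma 6.2 supplies $f$ and $(s_k,y_k)$. We have $\rho_k\le1$ for all $k$, and
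$$\rho_k\tau_j\ge\varepsilon4^{-j}\omega_j/10\ge2^j\varepsilon^{-2}\qquad(k\in I_j). \tag{6.6}$$

*Step 2: the problem.* Let $\hat a_j$ alternate between $0$ and $1$, and put $\iota_j=\hat a_{j+1}-\hat a_j$. In the $(a,b,c)$-space, define
$$p_j=(\hat a_j,\ \hat b_j,\ 2\cdot4^{-j}\hat b_j),\qquad p_j'=(\hat a_{j+1},\ \hat b_j,\ 4^{-j}\hat b_j),\qquad n_j=(-\iota_j4^{-j}\hat b_j,\ 4^{1-j},\ -1).$$
Let $D$ be the closed convex hull of all $p_j,p_j'$, $j\ge1$.

We claim that $n_j$ is an outer normal to $D$ at every point of $[p_j,p_j']$. Clearly $\langle n_j,p_j'-p_j\rangle=0$. For $p=(a,b,c)\in\{p_l,p_l'\}$,
$$\langle n_j,p-p_j\rangle\le4^{1-j}b-c-2\cdot4^{-j}\hat b_j.$$
This is nonpositive for $l>j$ because $b\le\hat b_j/2$, and for $l<j$ because $c\ge4^{1-j}b$. The claim follows.

Take $C=[0,s_0]\times[-1,1]\times[0,1]\times D$ and the objectives $f+h$ with
$$h\in\mathcal H=\{0,\ y^2,\ s,\ t,\ b,\ c,\ h^*\},\qquad h^*=\tfrac12t^2-b.$$

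*Step 3: the iterates.* The coordinates $(t,a,b,c)$ start at $(\hat t_1,p_1)$. They move only during the $3\tau_j$ steps that begin at $k=2N_j$, $j\ge1$. These steps form three phases of $\tau_j$ steps each.

1. The coordinate $t$ decreases from $\hat t_j$ to $1/(\varepsilon\tau_j)$ in equal steps, while $(a,b,c)=p_j$.
2. The point $(a,b,c)$ moves from $p_j$ to $p_j'$ in equal steps, while $t$ is multiplied by $1-4^{1-j}\varepsilon$ at each step.
3. The point $(a,b,c)$ moves from $p_j'$ to $p_{j+1}$ in equal steps, while $t=\hat t_{j+1}$.

The sequence lies in $C$, and $s,t,b,c$ are nonincreasing along it. It diverges, since $a$ takes both values $0$ and $1$ infinitely often. It remains to verify (6.2) and s-compatibility. Assumption (A1) then follows from the compactness of $C$.

*Step 4: the directions are $\sigma$-approximate.* Let $d_k$ be the $(t,a,b,c)$-part of $v_k$. Either $d_k=0$, or $k\in I_j$ and $\|d_k\|\le2/\tau_j\le\varepsilon\rho_k$ by (6.6). For $h\in\mathcal H$ we have $\langle\nabla h(x_k),v_k\rangle\le0$, except for $h=h^*$ in phase 3. There, by (6.6),
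$$0\le\langle\nabla h^*(x_k),v_k\rangle\le\hat b_j/\tau_j\le\varepsilon^2\rho_k^2.$$
By Lemma 6.2(i), the left side of the first inequality in (6.2) is at most $4\varepsilon^2\rho_k^2\le\frac\sigma2\|\nabla f(x_k)\|^2$.

*Step 5: the unit steps are accepted.* By Lemma 6.2(ii) and linearity, it suffices to show that $M_k(h)\ge0$ for $h\in\{s,t,b,c,h^*\}$. The first four functions are linear and nonincreasing along the sequence, so for them this follows from (6.1).

For $h^*$ we prove $e_k(h^*)\ge0$ and $M_k(h^*)\ge0$ by induction. At a step outside phase 3, $b$ is constant and $t$ decreases by at most $\varepsilon t$. Hence
$$h^*(x_k)-h^*(x_{k+1})\ge-\delta_{\max}\langle\nabla h^*(x_k),v_k\rangle\ge0,$$
which gives $M_k(h^*)\ge0$ and $e_{k+1}(h^*)\ge0$.

For phase 3, note that $h^*(x_k)\ge-\hat b_j$ and $Q_k\ge H_j+1$ on $I_j$. The induction hypothesis gives $C_{2N_j}(h^*)\ge\frac12\hat t_j^{\,2}-\hat b_j$. By (3.2) and (6.5), for $k\in I_j$,
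$$C_k(h^*)+\hat b_j\ge\Big(1+\frac1{H_j}\Big)^{-3\tau_j}\frac{\hat t_j^{\,2}}2\ge N_j^{-1/3}\frac{\hat t_j^{\,2}}2\ge2\hat b_j.$$
Thus in phase 3 we have $C_k(h^*)\ge\hat b_j\ge h^*(x_{k+1})$. Since $\langle\nabla h^*(x_k),v_k\rangle\ge0$ there, we again get $M_k(h^*)\ge0$ and $e_{k+1}(h^*)\ge0$.

*Step 6: the directions are s-compatible.* It suffices to find weights $\lambda_h\ge0$, $h\in\mathcal H\setminus\{0\}$, with sum at most one, and a vector $\nu$ in the normal cone of $C$ at $x_{k+1}$, such that
$$v_k+\nabla f(x_k)+\nu=-\sum_{h\ne0}\lambda_h\nabla h(x_k). \tag{6.7}$$
The remaining weight is then assigned to $h=0$.

Take $\lambda_s=\zeta_k$ and $\lambda_{y^2}=\mu_k/2$, which gives the $(s,y)$-part of (6.7). The other weights and $\nu$ are zero, with the following exceptions.

- In phase 1, $\lambda_t$ is the decrement of $t$.
- In phase 2, $\nu=(0,0,0,\varepsilon n_j)$, $\lambda_{h^*}=4^{1-j}\varepsilon$ and $\lambda_c=\varepsilon+4^{-j}\hat b_j/\tau_j$.
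- In phase 3, $\lambda_b$ and $\lambda_c$ are the decrements of $b$ and $c$.

Identity (6.7) is immediate outside phase 2. In phase 2 we have $\varepsilon4^{-j}\hat b_j=1/\tau_j$, so
$$d_k+(0,\varepsilon n_j)=\big(-4^{1-j}\varepsilon t,\ 0,\ 4^{1-j}\varepsilon,\ -\varepsilon-4^{-j}\hat b_j/\tau_j\big),$$
which is the $(t,a,b,c)$-part of $-\lambda_{h^*}\nabla h^*-\lambda_c\nabla c$. Since $\rho_k\le1$ and $1/\tau_j\le\varepsilon$, the weights sum to at most $5\varepsilon<1$. The proof is complete. □

**Remark 6.1.** The monotonicity of $\{Q_k\}$ cannot be removed from Theorem 6.2. Take $\eta_k=1$ for $4^j\le k<4^j+2^j$, $j\ge1$, and $\eta_k=0$ otherwise. Then (M1) fails, but $\sum_{j\le k}Q_j=O(k)$. So Theorem 5.1 gives convergence under (A1) and (A2).

## 7. Conclusion

Consider convex problems with Lipschitz gradients, runs satisfying (A1), and a fixed tolerance $\sigma\in(0,1)$. A memory sequence guarantees convergence for all $\sigma$-approximate directions if and only if $\sum_{j\le k}Q_j=O(k)$. A nondecreasing memory sequence guarantees convergence for all s-compatible $\sigma$-approximate directions if and only if $Q_k=O(\sqrt{k/\log k})$. In the setting of [20, Theorem 5.1], s-compatibility is unnecessary and the iterates have finite length.

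The example of Theorem 6.2 uses inexact directions, a constraint and seven objectives. We do not know the optimal growth of the memory for exact directions, for s-compatible directions without constraints, or for s-compatible directions with two to six objectives.
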